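\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\uF}{\underline{F}}
\newcommand{\uPhi}{\underline{\Phi}}

\title{Growth model with externalities: unique strong MFG equilibria under large common noise and positive emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

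\begin{document}
\maketitle

\begin{abstract}
We study the multi-sector mean-field game of economic growth of Lavigne, Petit and Warin, in which countries interact through an externality driven by a multiplicative common noise. Let $L$ be the Lipschitz constant of the drift of the externality with respect to the population, and let $\gamma$ be its smallest volatility rate. The known contraction condition requires $L$ to be exponentially small in $\gamma^2$. We work under the concavity and Lipschitz assumptions of the model, with $\gamma>0$ and a drift that points uniformly inward at the boundary of the orthant. We prove that there is exactly one equilibrium, and that it is strong, as soon as $L\le c\,\gamma(1+\gamma)/\ln(2+\gamma)$. No monotonicity of the interaction is needed. If the discounted second moment of capital decays, the constant $c$ does not depend on the horizon, which may be infinite. An example with two strong equilibria shows that the order $\gamma^2/\ln\gamma$ is optimal as $\gamma\to\infty$.
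\end{abstract}

\section{Introduction}

Mean-field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria among a continuum of small agents. When the agents share a common noise, compactness arguments generally give only weak equilibria, which need not be adapted to that noise \cite{CD,CDL}. Strong existence and uniqueness usually come from a short horizon or from a monotonicity condition.

Lavigne, Petit and Warin \cite{LPW} proposed a game of this kind as a model of growth under climate risk. Each country invests in $n$ types of capital. Aggregate emissions drive an externality $p\in\R^d_+$, such as a vector of pollutant concentrations, whose $j$-th coordinate has volatility $\gamma_jp^j$. Their main theorem \cite[Theorem 4.2]{LPW} gives a unique strong equilibrium under a contraction condition. They also prove weak existence, and strong well-posedness under a monotonicity condition. Common noise works against both conditions. Write $L$ for the strength of the interaction, $T$ for the horizon and $\gamma=\min_j\gamma_j$. With the other data fixed, the contraction condition requires $L=O(e^{-\gamma^2T})$, and the monotonicity condition fails for all large $\gamma$.

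Several other results on strong equilibria are related to ours. Bertucci and Meynard \cite{BM} solve master equations with an endogenous common variable in monotone regimes. Dianetti \cite{Dia} treats submodular games. Tangpi and Wang \cite{TW} treat games in which the population is conditioned on the current value of an exogenous common state. Common noise is known to restore uniqueness in certain games where it acts directly on the distribution of the players \cite{BCCD,Del19,Fog}.

The closest works are those of Delarue and Mou \cite{DM} and Meynard \cite{Mey} on games with a major player. They obtain well-posedness when the additive noise of the major player is large, with a threshold that is independent of $T$ under further assumptions. The first paper assumes Lasry--Lions monotonicity for the minor players and, for the uniform threshold, a coupling that fades in time. The second assumes joint displacement monotonicity. Neither covers the present model, whose noise degenerates at $p^j=0$. This degeneracy matters. Heuristically, for large $\gamma$ the externality spends most of its time at levels of order $\gamma^{-2}$, where its diffusion coefficient is only of order $1/\gamma$.

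\paragraph{Contributions.}
We keep the standing assumptions of \cite{LPW}, recalled in Section \ref{sec:ass}, and impose no monotonicity on the interaction.
\begin{enumerate}
\item Suppose that $\gamma>0$ and that emissions are positive, in the sense that the drift of $p^j$ is bounded away from zero on $\{p^j=0\}$. Then there is exactly one equilibrium, and it is strong, provided that
\[
L\le c\,\frac{\gamma(1+\gamma)}{\ln(2+\gamma)}
\]
(Theorem \ref{thm:main}). Thus the admissible interaction grows with the noise, and any given interaction is admissible once $\gamma$ is large.
\item If the idiosyncratic volatilities, the discount rate and the depreciation rates satisfy $\sigma_i^2<\rho+2\delta_i$, then $c$ is independent of $T$, and the result also holds for $T=\infty$.
\item The order $\gamma^2/\ln\gamma$ is optimal. For every large $\gamma$ we construct a one-sector economy with $L=C\gamma^2/\ln\gamma$ and two strong equilibria (Theorem \ref{thm:sharp}).
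\end{enumerate}
For finite $T$, Theorem \ref{thm:main} also gives a short-horizon or weak-interaction condition which does not involve the volatilities $\gamma_j$ and does not require positive emissions.

We propagate a Lipschitz decoupling field backward in time, following the method of Delarue \cite{Del02}, which also underlies \cite{DM,Mey}. Its regularity in $p$ comes from the reflection coupling of Lindvall and Rogers \cite{LR}, used in MFGs in \cite{BCCD,CCDE}. We run this coupling on a window of length of order $\ln\gamma/\gamma^2$, after a synchronous phase. Its regularity in the capital comes from the usual duality argument for concave problems \cite{CD,PW}. We apply it to two populations that are repeatedly reset to the same level of the externality. The two estimates close without any Gr\"onwall factor in $T$ or $\gamma$.

\paragraph{Structure of the paper.}
Section \ref{sec:not} fixes notations and Section \ref{sec:model} recalls the model. Section \ref{sec:analysis} proves existence and uniqueness. Section \ref{sec:example} contains the example with two equilibria.

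\section{Notations}\label{sec:not}

Capital, investment and adjoint variables belong to $\R^n$, with the Euclidean norm. Externalities belong to $\R^d$, with the norm $|p|=\sum_j|p^j|$. We write $\one=(1,\dots,1)$, and $\one_G$ for the indicator of $G$. The Lipschitz constant of a function $f$ in the variable $x$ is $C_{f,x}$. Given two objects $X$ and $X'$, we set $\Delta X=X-X'$.

\paragraph{Stochastic context.}
Let $(\Omega^0,\F^0,\bP^0)$ carry a $d$-dimensional $\F^0$-Brownian motion $W^0$. We call these data a \emph{common set-up}. Let $(\Omega^1,\F^1,\bP^1)$ carry an $n$-dimensional $\F^1$-Brownian motion $W$. We work on the product space, with $\cF_t$ the completion of $\cF^0_t\otimes\cF^1_t$. Passing to the right-continuous version of this filtration would not change the controls, up to $\mathrm{d}t\otimes\mathrm{d}\bP$-null sets. The filtrations may be larger than those generated by the noises, as in the weak formulation of \cite{LPW}.

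\paragraph{Norms of random variables.}
We write $\E_t=\E[\,\cdot\,|\cF_t]$, and $\E^1$ for integration over $\Omega^1$. We set
\[
\|X\|=\big(\E^1|X|^2\big)^{1/2},\qquad \|X\|_2=\big(\E|X|^2\big)^{1/2},
\]
so that $\|X\|$ is a random variable on $\Omega^0$. Let $\mathbb H_t=L^2(\Omega^1,\cF^1_t;\R^n)$, with positive cone $\mathbb H_t^+$. We identify $L^2(\cF_t;\R^n)$ with $L^2(\Omega^0,\cF^0_t;\mathbb H_t)$.

\section{Investment model}\label{sec:model}

This section recalls the game of \cite{LPW}. We fix parameters $\theta,\rho,\delta_i>0$ and $\sigma_i,\gamma_j\ge0$, and square-integrable initial data $\kappa\in\R^n_+$ and $\eta\in\R^d_+$, measurable with respect to $\cF^1_0$ and $\cF^0_0$ respectively. The horizon $T$ is any positive number. We also allow $T=\infty$ when
\begin{equation}\label{eq:sigma}
\sigma_i^2<\rho+2\delta_i,\qquad i=1,\dots,n.
\end{equation}
Terminal terms are omitted if $T=\infty$.

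\subsection{Representative country}

An investment process $a$ generates the capital
\[
\mathrm{d}k^i_t=(a^i_t-\delta_ik^i_t)\dd t+\sigma_ik^i_t\dd W^i_t,\qquad k_0=\kappa .
\]
Given a continuous adapted process $p$ with values in $\R^d_+$, consumption is $c_t=F(k_t,p_t)-\one\cdot a_t$. A progressively measurable control with values in $\R^n_+$ is admissible if $c\ge0$ and $\E\int_0^Te^{-\rho t}|a_t|\dd t<\infty$. The country maximises
\begin{equation}\label{P}\tag{P}
\begin{split}
J[p](a)={}&\E\int_0^Te^{-\rho t}\Big(u(c_t)-u(F(0,p_t))-\theta\sum_ia^i_t\ln a^i_t\Big)\dd t\\
&+e^{-\rho T}\,\E\big[g(k_T,p_T)-g(0,p_T)\big].
\end{split}
\end{equation}
The terms $u(F(0,p_t))$ and $g(0,p_T)$ do not depend on the control. We subtract them so that, under the assumptions below, $J$ is always well defined in $[-\infty,\infty)$.

\subsection{Externality and equilibrium}

The externality solves
\begin{equation}\label{eq:p}
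\mathrm{d}p^j_t=\Phi^j(e_t,p_t)\dd t+\gamma_jp^j_t\dd W^{0,j}_t,\qquad p_0=\eta,\qquad e_t=\E[\phi(k_t)|\cF^0_t]=\E^1[\phi(k_t)].
\end{equation}

\begin{definition}
An equilibrium is a pair $(a,p)$ such that $a$ solves \eqref{P} and $p$ solves \eqref{eq:p} for the capital generated by $a$. It is strong if $p$ is adapted to the completed filtration of $(\eta,W^0)$, and $a$ to that of $(\eta,\kappa,W^0,W)$.
\end{definition}

Introduce the diagonal matrices $\cE_{r,s}$ and $Z_{r,s}$ with entries
\[
\cE^i_{r,s}=e^{\sigma_i(W^i_s-W^i_r)-(\delta_i+\sigma_i^2/2)(s-r)},\qquad
Z^j_{r,s}=e^{\gamma_j(W^{0,j}_s-W^{0,j}_r)-\gamma_j^2(s-r)/2},
\]
and let $\beta=\max_i(\sigma_i^2/2-\delta_i)$. If $X$ is $\cF_r$-measurable and $Y$ is $\cF_s$-measurable, independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:semigroup}
\|\cE_{r,s}X\|\le e^{\beta(s-r)}\|X\|,\qquad
\big\|\E_r[\cE_{r,s}Y]\big\|\le e^{\beta(s-r)}\,\E\big[\|Y\|\,\big|\,\cF^0_r\big].
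\end{equation}

\section{Mathematical analysis}\label{sec:analysis}

After stating the assumptions, we solve the individual problem with bounds that do not depend on $T$ (Section \ref{sec:smp}). We then construct the decoupling field locally (Section \ref{sec:local}) and estimate its two Lipschitz constants (Sections \ref{sec:regp} and \ref{sec:regk}). The main theorem follows in Section \ref{sec:main}.

\subsection{Assumptions}\label{sec:ass}

The following assumptions hold throughout.

\paragraph{Utility.} The function $u\in C^2((0,\infty))$ is increasing and strictly concave, $u'(0+)=\infty$, and $u''$ is bounded on $[\varepsilon,\infty)$ for each $\varepsilon>0$. We set $u(0)=u(0+)$.

\paragraph{Production.} The function $F:\R^n_+\times\R^d_+\to[\uF,\infty)$, where $\uF>0$, is nondecreasing, concave and differentiable in $k$. Both $F$ and $\nabla_kF$ are Lipschitz.

\paragraph{Terminal reward.} The function $g$ is nondecreasing, concave and differentiable in $k$, and $\nabla_kg$ is bounded and Lipschitz.

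\paragraph{Externality.} The maps $\phi:\R^n_+\to\R^d_+$ and $\Phi:\R^d_+\times\R^d_+\to\R^d$ are Lipschitz, and
\[
\uPhi:=\inf\{\Phi^j(e,p):\ 1\le j\le d,\ e,p\in\R^d_+,\ p^j=0\}\ge0 .
\]
This inequality keeps $p$ in $\R^d_+$.

\medskip
These conditions follow from those of \cite[Section 4.1]{LPW} together with the boundedness of $\nabla_kg$, which is used there in the proof of Proposition 4.3. We set
\[
L=C_{\Phi,e}C_\phi,\qquad \Lambda=C_{\Phi,p},\qquad \gamma=\min_j\gamma_j,\qquad q(t)=e^{(\beta-\rho/2)t}.
\]
The map $\hat\Phi(k,p)=\Phi(\E^1[\phi(k)],p)$ then satisfies $|\Delta\hat\Phi|\le L\|\Delta k\|+\Lambda|\Delta p|$.

\paragraph{Structural constants.}
A constant is \emph{structural} if it depends only on $n,d,u,F,g,\theta,\rho,\delta,\sigma$ and on upper bounds for $\Lambda$ and $\int_0^Tq(t)\dd t$. In particular it is independent of $L$, $\uPhi$, the $\gamma_j$ and the initial data. Under \eqref{eq:sigma} we have $\int_0^\infty q<\infty$, so it can be taken independent of $T$. Since $q'=(\beta-\rho/2)q$, the norms of $q$ in $L^1(0,T)$, $L^2(0,T)$ and $L^\infty(0,T)$ have structural bounds. The letter $C$ denotes a structural constant that may change from line to line.

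\subsection{Stochastic maximum principle}\label{sec:smp}

We use the following consequence of Fubini's theorem. Suppose that, for $t\in[r,s]$,
\[
k_t=\cE_{r,t}k_r+\int_r^t\cE_{v,t}a_v\dd v,\qquad
y_t=\E_t\Big[e^{-\rho(s-t)}\cE_{t,s}y_s+\int_t^se^{-\rho(v-t)}\cE_{t,v}\upsilon_v\dd v\Big],
\]
with $k_r,a$ integrable and $y_s,\upsilon$ bounded. Then
\begin{equation}\label{eq:dual}
\E_r[e^{-\rho s}y_s\cdot k_s]-e^{-\rho r}y_r\cdot k_r=\E_r\int_r^se^{-\rho t}(y_t\cdot a_t-\upsilon_t\cdot k_t)\dd t .
\end{equation}

Let $\bar G$ bound all the derivatives $\partial_{k^i}F$ and $\partial_{k^i}g$. For $c_0\in(0,\uF/2)$, let $\tilde u:\R\to\R$ be equal to $u$ on $[c_0,\infty)$ and to its tangent at $c_0$ elsewhere. Put
\[
M=u'(c_0),\qquad \bar y=\bar G(1+M/\rho),\qquad A=\big[e^{-M/\theta-1},e^{\bar y/\theta-1}\big]^n,
\]
\[
f(a,k,p)=\tilde u(F(k,p)-\one\cdot a)-\theta\sum_ia^i\ln a^i .
\]
The adjoint process of an $A$-valued control $a$ is
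\begin{equation}\label{eq:adj}
y_t=\E_t\Big[e^{-\rho(T-t)}\cE_{t,T}\nabla_kg(k_T,p_T)+\int_t^Te^{-\rho(s-t)}\cE_{t,s}\nabla_kf(a_s,k_s,p_s)\dd s\Big].
\end{equation}
It takes values in $[0,\bar y]^n$, because $\E_t\cE^i_{t,s}\le1$. Finally, define
\[
\hat a(k,p,y)=\operatorname*{arg\,max}_{a\in A}\{a\cdot y+f(a,k,p)\},\qquad
\upsilon(k,p,y)=\nabla_kf(\hat a(k,p,y),k,p).
\]

\begin{proposition}\label{prop:smp}
There is a structural choice of $c_0$, independent of $T$ and $\Phi$, with the following property. For every continuous adapted $p$ with values in $\R^d_+$, problem \eqref{P} has exactly one solution. It is the only $A$-valued control that satisfies $a_t=\hat a(k_t,p_t,y_t)$ almost everywhere. Moreover,
\begin{equation}\label{eq:foc}
c_t>c_0,\qquad y^i_t=u'(c_t)+\theta(1+\ln a^i_t),\quad i=1,\dots,n .
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1: Truncated problem.}
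Let $\tilde J$ be the criterion with $\tilde u$ in place of $u$. The $A$-valued controls form a bounded closed convex subset of $L^2(e^{-\rho t}\mathrm{d}t\otimes\mathrm{d}\bP)$, on which $\tilde J$ is continuous and strictly concave. Hence $\tilde J$ has a unique maximiser $a$ on this set. By \eqref{eq:dual}, the derivative of $\tilde J$ at $a$ in the direction $b-a$ is
\[
\E\int_0^Te^{-\rho t}\big(y_t+\nabla_af(a_t,k_t,p_t)\big)\cdot(b_t-a_t)\dd t .
\]
The maximiser is therefore characterised by $a=\hat a(k,p,y)$.

Put $m_t=\tilde u'(c_t)\in(0,M]$. By the choice of $A$, the quantity $y^i_t-m_t-\theta(1+\ln a^i_t)$ is nonnegative when $a^i_t$ is at its lower bound and nonpositive when it is at its upper bound. Optimality gives the opposite signs. So in all cases
\begin{equation}\label{eq:foc2}
y^i_t=m_t+\theta(1+\ln a^i_t).
\end{equation}

\noindent\textit{Step 2: Integral bound on marginal utility.}
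In this step and the next, $C$ is independent of $c_0$ and $T$. Fix $t$ and set $\hat k_s=\int_t^s\cE_{v,s}a_v\dd v$, so that $0\le\hat k_s\le k_s$. By concavity,
\[
\nabla_kF(k_s,p_s)\cdot\hat k_s\le F(k_s,p_s)-F(k_s-\hat k_s,p_s)\le\one\cdot a_s+c_s-\uF .
\]
Let $\bar m=u'(\uF/2)$. Considering separately the cases $c_s\le\uF/2$ and $c_s>\uF/2$, we get
\[
m_s\big(\one\cdot a_s-\nabla_kF(k_s,p_s)\cdot\hat k_s\big)\ge\tfrac12\uF\,(m_s-\bar m)-\bar m\bar G\,\one\cdot\hat k_s .
\]
Apply \eqref{eq:dual} to $\hat k$ and $y$ on $[t,T]$, and use \eqref{eq:foc2} and $\E_t[\one\cdot\hat k_s]\le\E_t\int_t^s\one\cdot a_v\dd v$. This yields
\[
\frac{\uF}2\,\E_t\int_t^Te^{-\rho(s-t)}(m_s-\bar m)\dd s
\le\E_t\int_t^Te^{-\rho(s-t)}\sum_ia^i_s\Big(\bar G\Big(1+\frac{\bar m}\rho\Big)-\theta(1+\ln a^i_s)\Big)\dd s .
\]
The sum on the right is bounded above on $\R^n_+$. Thus $\E_t\int_t^Te^{-\rho(s-t)}m_s\dd s\le C$.

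\medskip\noindent\textit{Step 3: Uniform bound.}
Let $m^*\le M$ and $y^*$ be the essential suprema of $m$ and $\max_iy^i$. If $c_t\le\uF/2$, then some $a^i_t$ is at least $\uF/(2n)$. Otherwise $m_t\le\bar m$. Hence \eqref{eq:foc2} gives $m^*\le y^*+C$. Choose $R$ so large that
\[
\bar G\int_0^\infty e^{-\rho s}\,\E\big[\cE^i_{0,s}\one_{\{\cE^i_{0,s}>R\}}\big]\dd s\le\frac12,\qquad i=1,\dots,n .
\]
Splitting the integral in \eqref{eq:adj} according to whether $\cE^i_{t,s}\le R$, and using Step 2, we obtain $y^*\le\bar G+\bar GRC+m^*/2$. Therefore $m^*\le C$. We now fix $c_0$ such that $u'(c_0)$ exceeds this last constant. Then $c_t>c_0$, so $a$ is admissible, \eqref{eq:foc} holds, and $J[p](a)=\tilde J(a)$.

Let $b$ be any admissible control. Since $u\le\tilde u$, we have $J[p](b)\le\tilde J(b)$. Concavity, \eqref{eq:dual} and \eqref{eq:foc2} give $\tilde J(b)\le\tilde J(a)$, with strict inequality unless $b=a$.
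\end{proof}

We keep this value of $c_0$ from now on.

\begin{lemma}\label{lem:feedback}
The maps $\hat a$ and $\upsilon$ are bounded and Lipschitz, with structural constants. There is a structural $\lambda>0$ such that, for any two points $(k,p,y)$ and $(k',p',y')$,
\begin{equation}\label{eq:mono}
\Delta y\cdot\Delta\hat a-\Delta\upsilon\cdot\Delta k\ge\lambda|\Delta\hat a|^2-C|\Delta p|\,(|\Delta\hat a|+|\Delta k|).
\end{equation}
\end{lemma}

\begin{proof}
On $A\times\R^n_+\times\R^d_+$, the gradient $\nabla_{(a,k)}f$ is bounded and Lipschitz, and $f+\lambda|a|^2/2$ is concave in $(a,k)$ for $\lambda=\theta e^{1-\bar y/\theta}$. The optimality of $\hat a$ at the two points gives $(\Delta y+\Delta\nabla_af)\cdot\Delta\hat a\ge0$. Strong concavity in $a$ then yields $\lambda|\Delta\hat a|\le|\Delta y|+C(|\Delta k|+|\Delta p|)$. The left-hand side of \eqref{eq:mono} is at least $-\Delta\nabla_{(a,k)}f\cdot(\Delta\hat a,\Delta k)$, and joint concavity gives \eqref{eq:mono}.
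\end{proof}

\subsection{The decoupling field}\label{sec:local}

Consider the following relations, for all $r\le s$ in a given interval:
\begin{equation}\label{S}\tag{S}
\left\{
\begin{aligned}
k_s&=\cE_{r,s}k_r+\int_r^s\cE_{v,s}\,\hat a(k_v,p_v,y_v)\dd v,\\
p_s&=Z_{r,s}p_r+\int_r^sZ_{v,s}\,\hat\Phi(k_v,p_v)\dd v,\\
y_r&=\E_r\Big[e^{-\rho(s-r)}\cE_{r,s}y_s+\int_r^se^{-\rho(v-r)}\cE_{r,v}\,\upsilon(k_v,p_v,y_v)\dd v\Big].
\end{aligned}\right.
\end{equation}
In a solution, $k$ and $p$ are nonnegative, continuous and square-integrable, $k$ is adapted, $p$ is $\F^0$-adapted, and $y$ is progressively measurable with values in $[0,\bar y]^n$.

By Proposition \ref{prop:smp}, for $T<\infty$ the equilibria correspond exactly to the solutions on $[0,T]$ with $(k_0,p_0)=(\kappa,\eta)$ and $y_T=\nabla_kg(k_T,p_T)$. This is the integral form of the forward--backward system of \cite{LPW}. For $T=\infty$ the same correspondence holds with no terminal condition, since $y$ is bounded. Until Section \ref{sec:main} we take $T<\infty$.

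\begin{definition}
A decoupling field on $[s,T]$ is a family of maps $U_t:\mathbb H^+_t\times\R^d_+\to\mathbb H_t$, $t\in[s,T]$, Lipschitz uniformly in $t$, with the following property. For every common set-up, every $t\in[s,T]$ and every initial condition $(k_t,p_t)$, system \eqref{S} has exactly one solution on $[t,T]$ with $y_T=\nabla_kg(k_T,p_T)$, and this solution satisfies $y_r=U_r(k_r,p_r)$ for $r\in[t,T]$.
\end{definition}

We denote by $K(t)$ and $\ell(t)$ the Lipschitz constants of $U_t$ in its first and second variable. Note that $U_T=\nabla_kg$ and $\|U_t\|\le\sqrt n\,\bar y$.

\begin{lemma}\label{lem:local}
There is a structural $C_0$ with the following property. Let $U$ be a decoupling field on $[s,T]$ with $K(s)\le K$ and $\ell(s)\le\ell$. If $0<\tau\le s$ and
\[
C_0(1+K+\ell)(\tau+L\tau^2)\le1,
\]
then $U$ extends to a decoupling field on $[s-\tau,T]$. If moreover $\tau\le\tau_0$, where $\tau_0>0$ depends only on $K,\ell,L$ and structural constants, then $K(\cdot)\le K+1$ and $\ell(\cdot)\le\ell+1$ on $[s-\tau,s]$.
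\end{lemma}

\begin{proof}
Let $t\in[s-\tau,s]$, with $\tau\le1$. Given an initial condition at time $t$ and a progressively measurable $y$ with values in $[0,\bar y]^n$, solve the first two equations of \eqref{S} on $[t,s]$. Their coefficients are Lipschitz. Define $\tilde y$ by the right-hand side of the third equation, with $U_s(k_s,p_s)$ in place of $y_s$. It takes values in $[0,\bar y]^n$, since $0\le\upsilon^i\le\bar GM\le\rho\bar y$.

For two sets of inputs, let $Q,P,Y,\tilde Y$ be the suprema over $[t,s]$ of $\E\|\Delta k\|$, $\E|\Delta p|$, $\E\|\Delta y\|$, $\E\|\Delta\tilde y\|$. From \eqref{eq:semigroup} and $\E_vZ^j_{v,r}=1$ we get
\begin{equation}\label{eq:three}
\begin{aligned}
Q&\le e^{C\tau}\,\E\|\Delta k_t\|+C\tau(Q+P+Y),\\
P&\le\E|\Delta p_t|+\tau(LQ+\Lambda P),\\
\tilde Y&\le e^{C\tau}(KQ+\ell P)+C\tau(Q+P+Y).
\end{aligned}
\end{equation}
If the initial conditions agree and $\tau+L\tau^2$ is small, these inequalities give $P\le2L\tau Q$ and $Q\le C\tau Y$, and then $\tilde Y\le C(1+K+\ell)(\tau+L\tau^2)Y$. So $y\mapsto\tilde y$ is a contraction if $C_0$ is large. Concatenating its fixed point with the solution on $[s,T]$ gives a solution on $[t,T]$. It is unique, because every solution satisfies $y_s=U_s(k_s,p_s)$.

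For two fixed points, $Y=\tilde Y$ and \eqref{eq:three} gives $Y\le K'\E\|\Delta k_t\|+\ell'\E|\Delta p_t|$, where $(K',\ell')\to(K,\ell)$ as $\tau\to0$. If $(k_t,p_t)=(\xi,x)$ does not depend on $\omega^0$, the Picard iterates started from zero depend on $\omega^0$ only through the increments of $W^0$ after $t$. Hence $y_t$ is an element of $\mathbb H_t$ that does not depend on the common set-up. We call it $U_t(\xi,x)$. The identity $y_t=U_t(k_t,p_t)$ extends by pasting to initial conditions with finitely many values in $\mathbb H_t^+\times\R^d_+$, and then by the Lipschitz estimate to all initial conditions. Restricting the solution to $[r,T]$ gives the identity at time $r$.
\end{proof}

\subsection{Regularity with respect to the externality}\label{sec:regp}

For $h>0$ define
\[
\varpi(h)=\frac{e^{-\gamma^2h/24}}{\uPhi\,\gamma\,h^{3/2}},
\]
with $\varpi=+\infty$ if $\uPhi\gamma=0$. This quantity decreases when $\gamma$ increases.

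\begin{lemma}\label{lem:coupling}
Assume that $\gamma,\uPhi>0$. Let $B$ be a real Brownian motion, $b\ge\uPhi$ a continuous adapted process, and $x,x'\ge0$. For each $h>0$ there is a predictable process $\varsigma$ with values in $\{-1,1\}$ such that the solutions of
\[
\mathrm{d}X=(b-\Lambda X)\dd s+\gamma X\dd B,\qquad
\mathrm{d}X'=(b-\Lambda X')\dd s+\gamma X'\varsigma\dd B,
\]
started at $x$ and $x'$, satisfy
\[
\sup_{s\le h}\E|X_s-X'_s|\le|x-x'|,\qquad \bP(X_h\ne X'_h)\le2\varpi(h)|x-x'| .
\]
\end{lemma}

\begin{proof}
Assume $x<x'$ and put $t=h/2$. Take $\varsigma=1$ on $[0,t]$, then $\varsigma=-1$ until the two processes meet, and $\varsigma=1$ afterwards, so that they remain equal. The difference $X'-X$ is a nonnegative local supermartingale, which proves the first bound.

\medskip\noindent\textit{Step 1: Synchronous phase.}
Let $V_s=\exp((\Lambda+\gamma^2/2)s-\gamma B_s)$. Then $V_tX_t=x+\int_0^tb_sV_s\dd s$, and likewise for $X'$. By Jensen's inequality,
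\[
D:=\ln\frac{X'_t}{X_t}\le\frac{x'-x}{\uPhi\int_0^tV_s\dd s}
\le\frac{x'-x}{\uPhi\,t}\exp\Big(-\frac{\gamma^2t}4+\frac\gamma t\int_0^tB_s\dd s\Big).
\]
The Gaussian variable $t^{-1}\int_0^tB_s\dd s$ has variance $t/3$. Hence $\E D\le(x'-x)e^{-\gamma^2t/12}/(\uPhi\,t)$.

\medskip\noindent\textit{Step 2: Reflection phase.}
Between time $t$ and the meeting time,
\[
\mathrm{d}\ln(X'/X)=b\,(1/X'-1/X)\dd s-2\gamma\dd B,
\]
and the drift is nonpositive. On $\{X_h\ne X'_h\}$ we therefore have $2\gamma(B_s-B_t)<D$ for all $s\in[t,2t]$. By the reflection principle, this event has probability at most $\E D/(\gamma\sqrt{2\pi t})$. Step 1 concludes the proof.
\end{proof}

\begin{proposition}\label{prop:p}
For each $K>0$ there are $C_1,h_0>0$, depending only on $K$ and structural constants, with the following property. Let $U$ be a decoupling field on $[t,T]$ with $K(\cdot)\le K$ and $\ell(\cdot)\le\ell$, where $\ell\ge1$. If $0<h\le\min(h_0,T-t)$ and $Lh\ell\le1$, then
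\[
\ell(t)\le C_1h\ell+\min\{C_1\varpi(h),\ \ell(t+h)\}.
\]
\end{proposition}

\begin{proof}
In this proof $C$ may depend on $K$. Fix $\xi\in\mathbb H^+_t$ and $x,x'\in\R^d_+$, and put $D=|x-x'|$.

\medskip\noindent\textit{Step 1: Coupling of two equilibria.}
Let $(k,p,y)$ be the solution started from $(\xi,x)$ at time $t$. The processes $b^j=\hat\Phi^j(k,p)+\Lambda p^j$ are bounded below by $\uPhi$. Apply Lemma \ref{lem:coupling} on $[t,t+h]$ to each coordinate, with $b^j$, $\gamma_j$ and $W^{0,j}$, and extend the signs $\varsigma^j$ by $1$ outside this interval. If $\uPhi\gamma=0$, simply take $\varsigma^j\equiv1$. By L\'evy's theorem, the processes $\tilde W^j=\int_0^\cdot\varsigma^j\dd W^{0,j}$ form an $\F^0$-Brownian motion. We obtain a nonnegative process $\hat p$ such that
\[
\mathrm{d}\hat p^j=(b^j-\Lambda\hat p^j)\dd s+\gamma_j\hat p^j\dd\tilde W^j,\qquad\hat p_t=x',
\]
\begin{equation}\label{eq:hatp}
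\sup_{s\in[t,t+h]}\E|p_s-\hat p_s|\le D,\qquad\bP(p_{t+h}\ne\hat p_{t+h})\le2\varpi(h)D .
\end{equation}
Let $(k',p',y')$ be the solution started from $(\xi,x')$ in the common set-up where $\tilde W$ replaces $W^0$. Both solutions are represented by $U$, and their backward equations involve the same filtration.

\medskip\noindent\textit{Step 2: Forward estimates.}
The process $R=p'-\hat p$ vanishes at time $t$ and satisfies
\[
\mathrm{d}R^j=\big(\hat\Phi^j(k',p')-\hat\Phi^j(k,p)-\Lambda(p^j-\hat p^j)\big)\dd s+\gamma_jR^j\dd\tilde W^j .
\]
Let $Q,P,R^*$ be the suprema over $[t,t+h]$ of $\E\|\Delta k\|$, $\E|\Delta p|$, $\E|R|$. By variation of constants, \eqref{eq:hatp}, and the bound $\|\Delta y\|\le K\|\Delta k\|+\ell|\Delta p|$,
\[
Q\le Ch(Q+\ell P),\qquad R^*\le h(LQ+\Lambda P+\Lambda D),\qquad P\le D+R^* .
\]
For small $h_0$ the first inequality gives $Q\le Ch\ell P$. Since $Lh\ell\le1$, the second gives $R^*\le Ch(P+D)$. After decreasing $h_0$ we obtain
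\[
P\le2D,\qquad R^*\le ChD,\qquad Q\le Ch\ell D .
\]

\noindent\textit{Step 3: Backward estimate.}
Insert $U_{t+h}(k_{t+h},\hat p_{t+h})$ between $y_{t+h}$ and $y'_{t+h}$. Since $U_{t+h}$ is both bounded and Lipschitz, \eqref{eq:hatp} gives
\[
\E\|\Delta y_{t+h}\|\le KQ+\ell R^*+\min\{C\varpi(h),\ell(t+h)\}D .
\]
The third equation of \eqref{S} and \eqref{eq:semigroup} yield
\[
\|U_t(\xi,x)-U_t(\xi,x')\|\le(1+Ch)\,\E\|\Delta y_{t+h}\|+Ch(Q+\ell P).
\]
The result follows from Step 2 and $\ell(t+h)\le\ell$.
\end{proof}

\subsection{Regularity with respect to the capital}\label{sec:regk}

The next estimate requires $L\ell(\cdot)$ to be small, except on a terminal layer where only its integral must be small. It allows an error in the terminal condition, which we shall use for $T=\infty$.

\begin{proposition}\label{prop:k}
There are structural constants $K_0,\varepsilon_0>0$ with the following property. Let $U$ be a decoupling field on $[t,T]$ such that, for some $h>0$,
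\begin{equation}\label{eq:small}
L\ell(s)\le\varepsilon_0w(s)\quad\text{for }s\in[t,T],\qquad\text{where } w(s)=1+h^{-1}\one_{\{s\ge T-h\}} .
\end{equation}
Let $(k,p,y)$ be any solution of \eqref{S} on $[t,T]$, with no terminal condition imposed, and let $\xi'\in L^2(\cF_t;\R^n_+)$. Then
\begin{equation}\label{eq:stab}
\|y_t-U_t(\xi',p_t)\|_2\le K_0\Big(\|k_t-\xi'\|_2+e^{-\rho(T-t)/2}\|y_T-\nabla_kg(k_T,p_T)\|_2\Big).
\end{equation}
In particular, $K(t)\le K_0$.
\end{proposition}

\begin{proof}
We may assume $t=0$ and $\varepsilon_0\le1$. Let $D$ denote the sum in parentheses in \eqref{eq:stab}.

\medskip\noindent\textit{Step 1: Resetting the externality.}
Let $\tau=T/N$ and $t_j=j\tau$. We construct $(k',p',y')$ by induction from $k'_0=\xi'$. On $[t_j,t_{j+1})$ it is the solution, represented by $U$, that starts from $(k'_{t_j},p_{t_j})$ at time $t_j$. We also set $p'_T=p_T$ and $y'_T=\nabla_kg(k'_T,p_T)$. Thus $k'$ is continuous, while $p'$ is reset to $p$ at each $t_j$. Let $p'_{t_j-}$ be its value just before the reset. The reset changes $y'$ by
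\[
J_j=U_{t_j}(k'_{t_j},p_{t_j})-U_{t_j}(k'_{t_j},p'_{t_j-}),\qquad j=1,\dots,N .
\]
Write $a$ and $a'$ for the two controls, and set
\[
x(s)=e^{-\rho s/2}\|\Delta k_s\|_2,\qquad\alpha(s)=e^{-\rho s/2}\|\Delta a_s\|_2,\qquad\Sigma=D+\|\alpha\|_{L^2}.
\]
By \eqref{eq:semigroup}, $x\le qD+q*\alpha$. Young's inequality gives
\begin{equation}\label{eq:x}
\|x\|_{L^2}+\|x\|_{L^\infty}\le C\Sigma .
\end{equation}

Below, $o(1)$ refers to $N\to\infty$ with all other data fixed. As the controls are bounded, the functions $x$ are bounded and equicontinuous uniformly in $N$. The matrix $Z_{r,s}$ is independent of $\cF_r$ and tends to the identity in $L^2$ as $s-r\to0$. Hence, for $s\in[t_{j-1},t_j)$,
\[
\|\Delta p_s\|_2\le(1+o(1))\int_{t_{j-1}}^s\big(L\|\Delta k_r\|_2+\Lambda\|\Delta p_r\|_2\big)\dd r .
\]
For large $N$ it follows that $\|\Delta p_s\|_2\le2L\int_{t_{j-1}}^s\|\Delta k_r\|_2\dd r$. Therefore $\sup_s\|\Delta p_s\|_2=o(1)$ and, by \eqref{eq:small},
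\[
e^{-\rho t_j/2}\|J_j\|_2\le2\varepsilon_0\,\tau\,w(t_j)\big(x(t_j)+o(1)\big),
\]
uniformly in $j$. We use the $L^2$ bound in \eqref{eq:x} for the constant part of $w$, and the $L^\infty$ bound for the terminal layer. This gives
\begin{equation}\label{eq:jumps}
\sum_jq(t_j)e^{-\rho t_j/2}\|J_j\|_2\le C\Sigma+o(1),\qquad
\sum_jx(t_j)e^{-\rho t_j/2}\|J_j\|_2\le C\varepsilon_0\Sigma^2+o(1).
\end{equation}

\noindent\textit{Step 2: Estimate of the adjoint.}
Iterating the backward equation over the subintervals, we find
\[
\Delta y_0=\E_0\Big[e^{-\rho T}\cE_{0,T}\Delta y_T+\int_0^Te^{-\rho s}\cE_{0,s}\Delta\upsilon_s\dd s+\sum_je^{-\rho t_j}\cE_{0,t_j}J_j\Big].
\]
Here $|\Delta\upsilon|\le C(|\Delta a|+|\Delta k|+|\Delta p|)$, because $\upsilon_s=\nabla_kf(a_s,k_s,p_s)$. Also $e^{-\rho T/2}\|\Delta y_T\|_2\le D+Cx(T)$. From \eqref{eq:semigroup}, \eqref{eq:x} and \eqref{eq:jumps} we deduce
\begin{equation}\label{eq:y0}
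\|\Delta y_0\|_2\le q(T)\big(D+Cx(T)\big)+C\int_0^Tq\,(\alpha+x)\dd s+C\Sigma+o(1)\le C\Sigma+o(1).
\end{equation}

\noindent\textit{Step 3: Duality.}
Apply \eqref{eq:dual} to $\Delta k$ and $\Delta y$ on each subinterval, take expectations and sum. With \eqref{eq:mono} we obtain
\[
\lambda\|\alpha\|_{L^2}^2\le e^{-\rho T}\E[\Delta y_T\cdot\Delta k_T]-\E[\Delta y_0\cdot\Delta k_0]+\sum_je^{-\rho t_j}\E[J_j\cdot\Delta k_{t_j}]+o(1).
\]
Since $g$ is concave in $k$ and $p'_T=p_T$, the first term is at most $Dx(T)$. Using \eqref{eq:x}, \eqref{eq:jumps} and \eqref{eq:y0}, we arrive at
\[
\lambda\|\alpha\|_{L^2}^2\le CD\Sigma+C\varepsilon_0\Sigma^2+o(1).
\]
For a small structural $\varepsilon_0$ this implies $\Sigma\le CD+o(1)$. Then \eqref{eq:y0} gives $\|\Delta y_0\|_2\le K_0D+o(1)$. As $\Delta y_0=y_0-U_0(\xi',p_0)$ does not depend on $N$, we obtain \eqref{eq:stab}.
\end{proof}

\subsection{Strong existence and uniqueness}\label{sec:main}

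\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:ass}, there is a structural constant $c>0$ such that the game has exactly one equilibrium in each of the following cases:
\begin{itemize}
\item[(i)] $\gamma>0$, $\uPhi>0$ and $\displaystyle L\le c\,\min(1,\uPhi)\,\frac{\gamma(1+\gamma)}{\ln(2+\gamma)}$;
\item[(ii)] $T<\infty$ and $LT^2e^{T/c}\le c$.
\end{itemize}
This equilibrium is strong. If \eqref{eq:sigma} holds, then $c$ is independent of $T$, and case (i) includes $T=\infty$.
\end{theorem}

\begin{proof}
In Steps 1--3 we take $T<\infty$. Let $\ell_g\ge1$ be a Lipschitz constant of $\nabla_kg$ in each variable, and enlarge $K_0$ so that $K_0\ge\ell_g$. Let $C_1$ and $h_0$ be given by Proposition \ref{prop:p} for $K=K_0+1$. They are structural, and we may assume $h_0\le1$ and $C_1h_0\le1/4$.

\medskip\noindent\textit{Step 1: Continuation.}
Suppose that some number $\ell_*\ge\ell_g$ has the following property.
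\begin{quote}
$(*)$ If $U$ is a decoupling field on an interval $[s,T]$ with $K(\cdot)\le K_0+1$ and $\ell(\cdot)\le2\ell_*$, then $\ell(\cdot)\le\ell_*$ and \eqref{eq:small} holds on this interval.
\end{quote}
In the situation of $(*)$, Proposition \ref{prop:k} also gives $K(\cdot)\le K_0$. Start from $U_T=\nabla_kg$. Lemma \ref{lem:local} extends the field by a step whose length depends only on $K_0,\ell_*,L$ and structural constants. The extension has Lipschitz constants at most $K_0+1$ and $\ell_*+1\le2\ell_*$. These bounds then improve to $K_0$ and $\ell_*$, so the same step can be repeated. After finitely many steps we have a decoupling field on $[0,T]$, hence a unique equilibrium.

\medskip\noindent\textit{Step 2: Case (i).}
Let $h\le h_0$, and put
\[
\varepsilon=h+\varpi(h),\qquad\ell_*=2\ell_g+2C_1\varpi(h).
\]
Then $2h\ell_*\le C\varepsilon$. If $L\varepsilon$ is below a structural constant, Proposition \ref{prop:p} applies in the situation of $(*)$ with $\ell=2\ell_*$. We use it with step $h$ when $t\le T-h$, and with step $T-t$ otherwise. We obtain
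\[
\ell(t)\le2C_1h\ell_*+
\begin{cases}
C_1\varpi(h),&t\le T-h,\\
\ell_g,&t>T-h .
\end{cases}
\]
The right-hand side is at most $\ell_*$. It is also at most $C\varepsilon w(t)$, because $\varepsilon\ge h$. So $(*)$ holds whenever $L\varepsilon$ is below a structural constant.

It remains to choose $h$. Let $\gamma_\circ\ge3$ be structural and such that $96\ln\gamma/\gamma^2\le h_0$ for $\gamma\ge\gamma_\circ$. For such $\gamma$ take $h=96\ln\gamma/\gamma^2$, so that $\varpi(h)\le1/(\uPhi\gamma^2)$. For $\gamma<\gamma_\circ$ take $h=h_0$, so that $\varpi(h)\le C/(\uPhi\gamma)$. In both cases
\[
\varepsilon\le\frac{C}{\min(1,\uPhi)}\,\frac{\ln(2+\gamma)}{\gamma(1+\gamma)},
\]
and condition (i) with $c$ small is sufficient.

\medskip\noindent\textit{Step 3: Case (ii).}
Let $T_0=1/(2C_0(1+2\ell_g))$. If $T\le T_0$ and $c\le T_0$, Lemma \ref{lem:local} applies directly with $s=\tau=T$. Assume now $T>T_0$ and set $\ell_*=\ell_ge^{2C_1T}$. In the situation of $(*)$, put $\bar\ell(t)=\max\{\ell_g,\sup_{r\in[t,T]}\ell(r)\}$. Divide $[s,T]$ into intervals of equal length $h\le h_0$ with $2Lh\ell_*\le1$. On such an interval $[t,t+h]$, apply Proposition \ref{prop:p} at each $r<t+h$ with step $t+h-r$. This gives
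\[
\bar\ell(t)\le C_1h\,\bar\ell(t)+\bar\ell(t+h),\qquad\text{hence}\qquad\bar\ell(t)\le e^{2C_1h}\,\bar\ell(t+h).
\]
Thus $\ell(\cdot)\le\ell_*$. Finally $L\ell_*\le c\,\ell_gT_0^{-2}e^{(2C_1-1/c)T}\le\varepsilon_0$ for small $c$, so $(*)$ holds.

\medskip\noindent\textit{Step 4: Infinite horizon.}
Assume \eqref{eq:sigma} and (i). For finite $T$, let $U^T$ and $(k^T,p^T,y^T)$ be the field and the equilibrium with $g=0$. By Steps 1 and 2, the fields $U^T$ are Lipschitz uniformly in $T$ and satisfy \eqref{eq:small}. Let $(k,p,y)$ be any solution of \eqref{S} started from $(\kappa,\eta)$ on an interval containing $[0,T]$. By \eqref{eq:stab} with $\xi'=k_t$,
\[
\|y_t-U^T_t(k_t,p_t)\|_2\le Ce^{-\rho(T-t)/2},\qquad t\le T .
\]
Gr\"onwall's lemma, applied to the forward equations, then gives for $S\le T$
\[
\Big\|\sup_{t\le S}\big(|k_t-k^T_t|+|p_t-p^T_t|\big)\Big\|_2+\sup_{t\le S}\|y_t-y^T_t\|_2\le C_S\,e^{-\rho T/2},
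\]
where $C_S$ is not structural but does not depend on $T$. Applied to the equilibria with larger finite horizons, this estimate shows that $(k^T,p^T,y^T)$ converges on bounded intervals as $T\to\infty$. The limit solves \eqref{S} on $[0,\infty)$. Applied to an arbitrary solution on $[0,\infty)$, the estimate shows that this solution is equal to the limit.

\medskip\noindent\textit{Step 5: The equilibrium is strong.}
Apply the existence result to the filtrations generated by $(\eta,W^0)$ and $(\kappa,W)$. The resulting solution of \eqref{S} is still a solution for the original filtrations, since the Brownian increments after $t$ are independent of $\cF_t$. By uniqueness, it is the equilibrium.
\end{proof}

Since the bound in (i) tends to infinity with $\gamma$, we obtain the following.

\begin{corollary}
Assume $\uPhi>0$ and fix all the data except the volatilities $\gamma_j$. There is $\gamma_*$ such that, whenever $\min_j\gamma_j\ge\gamma_*$, the game has exactly one equilibrium, and it is strong. Under \eqref{eq:sigma}, the same $\gamma_*$ works for all $T\in(0,\infty]$.
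\end{corollary}

\begin{remark}
Linear emissions are covered as well. Let $d=1$, $\phi(k)=k^1$ and $\Phi(e,p)=Le-\Lambda p$, with $L>0$ and $\E\kappa^1>0$. Here $\uPhi=0$. However, by Proposition \ref{prop:smp}, every best response satisfies
\[
e_t\ge\underline e:=\min\{\E\kappa^1,\ \delta_1^{-1}\exp(-M/\theta-1)\}>0 .
\]
Replacing $\Phi(e,p)$ by $\Phi(\max(e,\underline e),p)$ therefore leaves the equilibria unchanged, and gives $\uPhi=L\underline e>0$.
\end{remark}

\paragraph{Discussion of the conditions.}
The contraction condition of \cite[Theorem 4.2]{LPW} contains a factor that is at least $LTe^{\gamma^2T}$, and it may restrict the horizon even when $L=0$. Condition (ii) gives well-posedness for short horizons and for weak interactions, uniformly in the $\gamma_j$. Its constants differ from those of \cite{LPW}, and we do not compare their numerical values.

Next, consider the monotonicity condition \cite[Assumption 4.1]{LPW}. Test it with $\Delta k=\Delta y=0$ and with $\Delta p$ along the coordinate where the matrix weighting $\Delta p$ has its largest diagonal entry. This shows that it forces $\gamma^2\le\rho+2\Lambda$. It is therefore never available for large noise. For small noise it is a separate sufficient condition, which Theorem \ref{thm:main} does not claim to contain.

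\section{An example with two equilibria}\label{sec:example}

We show that the function $\gamma(1+\gamma)/\ln(2+\gamma)$ in Theorem \ref{thm:main} cannot be replaced by one that grows faster at infinity. In the example, capital is green: it lowers emissions once it passes a threshold. Pollution lowers its terminal value.

\subsection{Specification of the model}

Take $n=d=1$, $T=\theta=\rho=\delta=1$, $\sigma=0$, $\eta=1$ and
\[
u=\ln,\qquad F\equiv1,\qquad\phi(k)=k,\qquad g(k,p)=\zeta(k)H(p),\qquad H(p)=\frac1{1+p}.
\]
Here $\zeta$ is smooth, nondecreasing and concave, equal to $k$ on $[0,2]$ and constant for large $k$. Let $\psi:\R\to(0,1)$ be the inverse of $a\mapsto(1-a)^{-1}+1+\ln a$. There is $\nu>0$ such that $\nu\le\psi'\le1$ on $[0,1]$. We set $\kappa=\psi(0)$ and $\mu=256e^3/\nu$.

Every admissible capital path stays in $[0,1]$ and is $1$-Lipschitz in time. By \eqref{eq:adj} and \eqref{eq:foc}, the best response to $p$ is
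\begin{equation}\label{eq:br}
k_t=\kappa e^{-t}+\int_0^te^{-(t-s)}\,\psi\big(e^{-2(1-s)}\,\E_s[H(p_1)]\big)\dd s .
\end{equation}
Let $\Pi_s=(1+\mu)\int_s^1Z_{r,1}\dd r$. Define the deterministic path $\bar k$ by \eqref{eq:br} with $\E[H(\Pi_s)]$ in place of $\E_s[H(p_1)]$. The corresponding investment is nondecreasing in $s$ and at least $\kappa$. Hence $\bar k$ is nondecreasing, and it is $1$-Lipschitz. For large $\gamma$ we set
\[
\varepsilon=\frac{\ln\gamma}{4\gamma^2},\qquad
\chi(e)=\min\Big\{1,\frac{(e-\bar k_1)^+}{\varepsilon}\Big\},\qquad
\Phi(e,p)=1+\mu\,(1-\chi(e)).
\]
The assumptions of Section \ref{sec:ass} and \eqref{eq:sigma} hold, with $\uPhi=1$ and $\Lambda=0$. The structural constants do not depend on $\gamma$.

\subsection{Non-uniqueness}

\begin{theorem}\label{thm:sharp}
For all sufficiently large $\gamma$, the model above, in which $L=4\mu\gamma^2/\ln\gamma$, has two strong equilibria with different laws.
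\end{theorem}

We use monotone iteration, as is usual for submodular games \cite{Dia}. The pruning argument in Step 3 adapts an idea from the theory of common belief \cite{KM,OT}.

\begin{proof}
We work in the filtration of $W^0$. For a progressively measurable process $z$ with values in $[0,1]$, set
\[
p^z_t=Z_{0,t}+\int_0^tZ_{s,t}\big(1+\mu(1-z_s)\big)\dd s .
\]
Let $k^z$ be the best response \eqref{eq:br} to $p^z$, and put $\Theta(z)=\chi(k^z)$. Every fixed point of $\Theta$ gives a strong equilibrium. The map $\Theta$ preserves order and, by dominated convergence, monotone limits. We write $p^0,k^0$ for the processes associated with $z=0$.

\medskip\noindent\textit{Step 1: The equilibrium without abatement.}
We have $p^0_1=p^0_sZ_{s,1}+\Pi_s$, and $\Pi_s$ is independent of $\cF_s$. Hence $k^0_t\le\bar k_t\le\bar k_1$, so $\Theta(0)=0$.

\medskip\noindent\textit{Step 2: A likely event.}
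Put $t_1=1-\varepsilon$. We use $\E p^0_s\le2+\mu$, $\E Z_{s,t}^{1/2}=e^{-\gamma^2(t-s)/8}$, and $H(x)-H(x+v)\le\sqrt v$ for $x,v\ge0$. These give
\[
\E[\bar k_{t_1}-k^0_{t_1}]\le\int_0^1\E\big[(p^0_sZ_{s,1})^{1/2}\big]\dd s\le\frac{8\sqrt{2+\mu}}{\gamma^2}=o(\varepsilon).
\]
Decomposing $p^0_{t_1}$ in the same way at time $t_1-1/\gamma$, we find
\[
\E\big[(p^0_{t_1})^{1/2}\big]\le\sqrt{2+\mu}\;e^{-\gamma/8}+\sqrt{(1+\mu)/\gamma}.
\]
By Markov's inequality, the probability of
\[
G_0=\{k^0_{t_1}\ge\bar k_{t_1}-\varepsilon,\ p^0_{t_1}\le\gamma^{-1/2}\}\in\cF_{t_1}
\]
tends to one. We take $\gamma$ so large that $\bP(G_0)\ge1/2$ and $t_1\ge1/2$.

\medskip\noindent\textit{Step 3: An event that is anticipated whenever it occurs.}
For $X\in L^2(\cF_{t_1})$, let $\mathcal KX=\int_0^{t_1}\E_sX\dd s$. This operator is symmetric and bounded, and
\[
\mathcal Q(X):=\E[X\,\mathcal KX]=\int_0^{t_1}\E\big[(\E_sX)^2\big]\dd s\ge t_1(\E X)^2 .
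\]
In particular $\mathcal Q\ge0$ and $\mathcal Q(\one_{G_0})\ge1/8$. Define $G_{j+1}=G_j\cap\{\mathcal K\one_{G_j}\ge1/32\}$ and $G=\bigcap_jG_j$. Expanding the quadratic form, we get
\[
\mathcal Q(\one_{G_{j+1}})\ge\mathcal Q(\one_{G_j})-2\,\E\big[\one_{G_j\setminus G_{j+1}}\mathcal K\one_{G_j}\big]\ge\mathcal Q(\one_{G_j})-\tfrac1{16}\,\bP(G_j\setminus G_{j+1}).
\]
Summing over $j$ gives $\mathcal Q(\one_G)\ge1/16$, so $\bP(G)>0$. Since $\mathcal K\one_{G_j}\downarrow\mathcal K\one_G$, we also have $\mathcal K\one_G\ge1/32$ on $G$.

\medskip\noindent\textit{Step 4: The equilibrium with abatement.}
Let $z_s=\one_G\one_{\{s\ge t_1\}}$ and $I=\int_{t_1}^1Z_{s,1}\dd s$. Then $p^z_1=p^0_1-\mu\one_GI$. By convexity of $H$,
\[
H(p^z_1)-H(p^0_1)\ge\frac{\mu\one_GI}{(1+p^0_1)^2}\ge\mu\one_GI\,(1-2p^0_1).
\]
We have $\E_{t_1}I=\varepsilon$, and $\E[Z_{r,1}Z_{s,1}]\le e^{\gamma^2\varepsilon}=\gamma^{1/4}$ for $r,s\in[t_1,1]$. Therefore, on $G$ and for large $\gamma$,
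\[
\E_{t_1}[I\,p^0_1]\le\varepsilon\gamma^{1/4}\big(\gamma^{-1/2}+(1+\mu)\varepsilon\big)\le\varepsilon/4 .
\]
It follows that $\E_{t_1}[H(p^z_1)-H(p^0_1)]\ge\frac12\mu\varepsilon\one_G$. By \eqref{eq:br}, Step 3 and the choice of $\mu$,
\[
k^z_{t_1}-k^0_{t_1}\ge e^{-3}\nu\,\frac{\mu\varepsilon}2\,\mathcal K\one_G\ge4\varepsilon\qquad\text{on }G .
\]
Both $k^z$ and $\bar k$ are $1$-Lipschitz, and $G\subset G_0$. So on $G$, for $s\in[t_1,1]$,
\[
k^z_s\ge k^z_{t_1}-\varepsilon\ge\bar k_{t_1}+2\varepsilon\ge\bar k_1+\varepsilon .
\]
This proves $\Theta(z)\ge z$. The iterates $\Theta^j(z)$ increase to a fixed point $z^*\ge z$. In the corresponding equilibrium, $k_1\ge\bar k_1+\varepsilon$ with positive probability. In the equilibrium of Step 1, $k_1\le\bar k_1$ almost surely.
\end{proof}

\end{document}
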